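# Applications of Hyperclique Detection to Variance-Based k-Clustering: Exponent (1−ε)dk in Large Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of partitioning $n$ points in $d$-dimensional space into $k$ clusters $S_1,\dots,S_k$ so as to minimize

$$\sum_{j=1}^k\sum_{x\in S_j}\|x-\bar x(S_j)\|^2,$$

where $\bar x(S_j)$ is the centroid of $S_j$. This is the $k$-means problem. Inaba, Katoh and Imai solved it exactly with $O(n^{dk+1})$ arithmetic operations by enumerating Voronoi partitions. We lower the exponent by a constant factor in every sufficiently large dimension. There are absolute constants $\epsilon>0$ and $d_0$ such that, for every fixed $d\ge d_0$ and every fixed $k$, an optimum clustering of points with $b$-bit rational coordinates can be found by a Las Vegas algorithm in expected time $O(n^{(1-\epsilon)dk}\,b^{O(1)})$. For polynomially bounded integer coordinates the algorithm is deterministic.

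We cover an optimum clustering by families of partitions in which each cluster has a label, and the assignment of each point depends on at most six labels, whatever $d$ and $k$ are. Each family is searched using the recent algorithms for hyperclique detection, which we cite as a black box. We do not compute $\epsilon$ and $d_0$, and we claim no improvement in small dimensions.

## 1 Introduction

The sum of squared errors is the most widely used criterion for clustering points in Euclidean space. For fixed dimension and a fixed number of clusters it can be minimized exactly in polynomial time. This paper concerns the degree of that polynomial.

**The problem:** Let $S$ be a collection of $n$ points in $\mathbb Q^d$, with repetitions allowed. A $k$-clustering is a partition of $S$ into $k$ nonempty clusters. The error of a cluster $T$ is

$$\mathrm{Var}^1(T)=\sum_{x\in T}\|x-\bar x(T)\|^2=\frac1{|T|}\sum_{\{x,x'\}\subseteq T}\|x-x'\|^2. \tag{1}$$

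We seek a $k$-clustering of minimum total error. All numerators and denominators in the input have at most $b$ bits, and running times include the cost of arithmetic. Throughout, $d$ and $k$ are fixed. The notation $O(\cdot)$ may hide factors depending on them, but an exponent written $O(1)$ is an absolute constant.

**Previous results on exact clustering:** The problem is NP-hard for $k=2$ when $d$ is part of the input [5], and in the plane when $k$ is part of the input [13]. Inaba, Katoh and Imai [11, Theorem 5] enumerated the partitions induced by Voronoi diagrams of $k$ points and obtained the bound $O(n^{dk+1})$. Linearization, as in the work of Onn and Schulman on vector partitions [15], gives an exponent of about $(d+1)(k-1)$. This saves no constant fraction of $dk$ when $k$ is large. Recent papers [6, 8] still name [11] as the benchmark.

The closest recent work is by Bai, Fomin and Xu [6]. They solve the planar case in time $n^{O(k/(\log k)^{2/3})}$. They also prove that an algorithm with exponent $o(dk)$ throughout the range $d\ge3$, $k\ge2$ would solve Multicolored Clique with $N$ vertices and $q$ colors in time $g(q)N^{o(q)}$. Barring such an algorithm, the general exponent can be improved by at most a constant factor. For unrestricted $k$ in low dimension there are also algorithms subexponential in $n$ [16, 20]; their stated bounds are not polynomial.

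**Previous results on hypercliques:** A $K$-hyperclique in an $h$-uniform hypergraph is a set of $K$ vertices all of whose $h$-subsets are edges. Lincoln, Vassilevska Williams and Williams [12] conjectured that, for $K>h\ge3$, finding one among $N$ vertices takes time $N^{K-o(1)}$. Following the subcubic shortest-path algorithm of Alman and Vassilevska Williams [4], this was refuted by Fischer [9], by Alman, Li, Pant, Pratt and Williams [3], and, for $h=3$, by Chan, Itakura, Ma and Yu [7]. We use the deterministic version in [19], stated below as Theorem 2. These are recent preprints, and we do not reprove their results.

**Our results:** Suppose that 25-hypercliques in 24-uniform hypergraphs can be detected in time $O(N^{25-\eta})$, where $0<\eta\le1$. We show that an optimum $k$-clustering of rational points can then be found in expected time

$$O\big(n^{(1-\eta/200)dk+5k}\,(nb)^{O(1)}\big).$$

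Theorem 2 supplies such an $\eta$. Hence the exponent is at most $(1-\epsilon)dk$ for all $k$ once $d$ exceeds an absolute constant, where $\epsilon>0$ depends on neither $d$ nor $k$. To our knowledge, this is the first constant-factor improvement on the exponent of [11] as both $d$ and $k$ grow. Unlike [11], it needs rational input. For $k<25$ the bound follows from linearization, so the new case is $k\ge25$.

The savings known for hypercliques depend on the uniformity. To obtain an absolute $\epsilon$, we must express the clustering error as a sum of terms that each involve boundedly many clusters. The obstacle is that a point can be almost equidistant from many centroids. Our main step, Theorem 1, uses the fact that such a point gives approximate linear equations for all those centroids at once. This pays for locating them more precisely in the relevant directions.

Several ingredients are known. Lemma 1 is the optimality condition of Hartigan's method [10, 17]. Grids of candidate centers around input points appear in Matoušek's approximation algorithm [14]. Grouping variables to reduce constraint satisfaction to clique or hyperclique detection follows Williams [18] and [12]. The removal of weights in Lemma 5 follows Abboud, Lewi and Williams [2] and Abboud, Bringmann, Dell and Nederlof [1].

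## 2 A local description of optimum k-clusterings

After multiplying by a common denominator, we may assume that the points have integer coordinates with $O(nb)$ bits. We assume that $k\ge2$ and that $S$ contains more than $k$ distinct points, since the other cases are trivial.

Fix an optimum clustering $(S_1^*,\dots,S_k^*)$. Write $n_j=|S_j^*|$, $c_j=\bar x(S_j^*)$ and $\ell_j(x)=\|x-c_j\|^2$. The algorithm of [11] rests on the fact that each point is assigned to a nearest centroid. We need this with a margin.

**Lemma 1** *Let $i\ne j$. Every $x\in S_i^*$ satisfies $\ell_i(x)\le(1-1/n)\ell_j(x)$. Moreover, $c_i\ne c_j$.*

**Proof:** If $n_i=1$, then $\ell_i(x)=0$. Otherwise, moving $x$ to $S_j^*$ changes the total error by

$$\frac{n_j}{n_j+1}\ell_j(x)-\frac{n_i}{n_i-1}\ell_i(x).$$

This is nonnegative, and $n_j+1\le n$, so the inequality follows.

If $c_i=c_j$, the inequality forces every point of both clusters to equal $c_i$. The two clusters can then be merged at no cost. Some other cluster contains two distinct points. Splitting off a point different from its centroid gives a better $k$-clustering, a contradiction. $\square$

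We next attach a base point and a scale to each cluster. Let $z_j$ be a point of $S$ nearest to $c_j$, and let $D_j=\max\{1,\operatorname{diam}S_j^*\}$. Let $\rho_j$ be the least power of two, with any integer exponent, such that

$$\rho_j\ge\max\{\|c_j-z_j\|,\ D_j/n\}.$$

Since $\|c_j-z_j\|\le D_j$, we have $D_j/n\le\rho_j\le2D_j$. Put

$$W_j(x)=\|x-z_j\|^2+\rho_j^2.$$

The following lemma shows that it suffices to know each $\ell_j(x)$ up to a small multiple of $W_j(x)/n$.

**Lemma 2** *For every $x$ and $j$ we have $\ell_j(x)\le2W_j(x)$. If $x\in S_i^*$ and $j\ne i$, then*

$$W_i(x)\le520\,W_j(x)\qquad\text{and}\qquad \ell_j(x)-\ell_i(x)\ge\frac{W_i(x)+W_j(x)}{520\,n}.$$

**Proof:** The first claim follows from $\|x-c_j\|\le\|x-z_j\|+\rho_j$.

Let $\Delta=\|c_i-c_j\|>0$. For $x\in S_i^*$, put $\alpha=\|x-c_i\|$ and $\gamma=\|x-c_j\|$. Then $\alpha\le\gamma$ and $\Delta\le2\gamma$. By Lemma 1,

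$$\gamma^2/n\le(\gamma-\alpha)(\gamma+\alpha)\le2\gamma\Delta,$$

so $\alpha\le\gamma\le2n\Delta$. This holds for all $x\in S_i^*$, and so $\operatorname{diam}S_i^*\le4n\Delta$. By symmetry, the same bound holds for $S_j^*$. Either one of these diameters is at least 1, or $c_i$ and $c_j$ are distinct integer points. In both cases $1\le4n\Delta$. Thus $D_i,D_j\le4n\Delta\le8n\gamma$.

For $l\in\{i,j\}$, the choice of $z_l$ gives $\|c_l-z_l\|\le\|c_l-x\|\le\gamma$. Hence $\|x-z_l\|\le2\gamma$ and $\rho_l\le16\gamma$, so

$$W_l(x)\le260\,\ell_j(x).$$

The remaining claims follow from this inequality, the first claim, and Lemma 1. $\square$

Let $r$ be the least positive integer with $r^4\ge2000\,dn$, and let $\lambda=2d\,r^{-3}$. Thus $r=\Theta(n^{1/4})$. Relative to its scale, each centroid will be described to precision $r^{-3}$ by a *sketch*, and to precision $r^{-4}$ by an additional *label*. The next definitions do not refer to the optimum clustering.

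A *frame* chooses the following for each $j$:

- a size $n_j\in\{1,\dots,n\}$ and a point $z_j\in S$;
- a power of two $\rho_j\in[D/n,2D]$, where $D$ is 1 or a nonzero distance between two input points;
- a multiple $q_j$ of $r^{-4}$ in $[0,1]$.

There are $O(n^{5k}\log^kn)$ frames. Given a frame, define $W_j$ as above, and set

$$a_j(x)=\frac{2\rho_j(z_j-x)}{W_j(x)},\qquad g_j(x,u)=\|x-z_j\|^2+\rho_j^2q_j+W_j(x)\langle a_j(x),u\rangle.$$

Note that $\|a_j(x)\|\le1$. The function $g_j(x,u)$ is affine in $u$. When $q_j\approx\|u\|^2$, it estimates the squared distance from $x$ to $z_j+\rho_ju$.

A *sketch* consists of a frame and two further items.

**(a) A sequence of records $(x,i,Z,\tau)$.** Here $x\in S$, $i\in\{1,\dots,k\}$, $Z$ is a set of seven cluster indices, and $\tau$ is a multiple of $r^{-3}W_i(x)$ in $[0,2W_i(x)]$. For each $j\in Z$, the record appends $a_j(x)$ to a list belonging to $j$. We require $a_j(x)$ to be at distance more than $1/r$ from the span of the earlier vectors on that list.

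Let $m_j$ be the final length of the list of $j$, and let $V_j$ be its span. Apply Gram–Schmidt orthogonalization to the list followed by the standard unit vectors. Discard zero vectors, and scale the others by powers of two. This gives a rational orthogonal basis $e_{j1},\dots,e_{jd}$ with $1/2<\|e_{js}\|\le1$, whose first $m_j$ vectors span $V_j$.

**(b) Vectors $\bar u_j=\sum_st_{js}e_{js}$ with $t_{js}\in[-2,2]$.** The coordinate $t_{js}$ is a multiple of $r^{-4}$ for $s\le m_j$, and a multiple of $r^{-3}$ for $s>m_j$. For every record $(x,i,Z,\tau)$ and every $j\in Z$, we require

$$|g_j(x,\bar u_j)-\tau|\le1400\,\lambda\,W_j(x). \tag{2}$$

Some coordinates of a sketch have the finer precision, but they do not increase the count.

**Lemma 3** *Each frame has $O(r^{3dk})$ sketches, and they can be listed in time $O(r^{3dk}(nb)^{O(1)})$.*

**Proof:** Suppose there are $R$ records. Then $\sum_jm_j=7R\le dk$. Each record has $O(nr^3)=O(r^7)$ choices.

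Fix the records, and choose the coordinates of each $\bar u_j$ in order. Let $s\le m_j$, and let $a=a_j(x)$ be the $s$-th vector on the list of $j$. It lies in the span of $e_{j1},\dots,e_{js}$, and $|\langle a,e_{js}\rangle|>1/(2r)$. Once the earlier coordinates are fixed, (2) therefore confines $t_{js}$ to a computable interval of length $O(\lambda r)=O(r^{-2})$. This leaves $O(r^2)$ choices. Each coordinate with $s>m_j$ has $O(r^3)$ choices.

The total for this $R$ is

$$O\big(r^{7R}\cdot r^{2\cdot7R}\cdot r^{3(dk-7R)}\big)=O(r^{3dk}).$$

There are at most $dk+1$ values of $R$. The counting argument also describes the enumeration. All tests use rational numbers of polynomial length, with distances compared through their squares. $\square$

Given a sketch, define the *contenders* for a point $x\in S$ by

$$J(x)=\{\,j:\ g_j(x,\bar u_j)-\lambda W_j(x)\le g_l(x,\bar u_l)+\lambda W_l(x)\text{ for all }l\,\}.$$

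This set is nonempty, since it contains an index minimizing the right-hand side. The *active* contenders are

$$A(x)=\{\,j\in J(x):\ \operatorname{dist}(a_j(x),V_j)>1/r\,\}.$$

Call the sketch *admissible* if $|A(x)|\le6$ for every $x\in S$.

Let $Y=\{0,\dots,r-1\}^d$ be the set of labels. For $y_j\in Y$, put

$$u_j(y_j)=\bar u_j+r^{-4}\sum_{s>m_j}y_{js}e_{js}.$$

A labeling $y=(y_1,\dots,y_k)\in Y^k$ defines a partition $(T_1(y),\dots,T_k(y))$ of $S$, possibly with empty parts, as follows. For a point $x$, give each active contender $j$ the score $g_j(x,u_j(y_j))$. Give each other contender $j$ the score $g_j(x,\bar u_j)$. Assign $x$ to the contender of least score, breaking ties by index. The assignment of $x$ depends only on the labels $y_j$ with $j\in A(x)$.

**Lemma 4** *There are an admissible sketch and a labeling $y$ such that, for every $j$, we have $T_j(y)=S_j^*$ and the frame specifies the size $|S_j^*|$.*

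**Proof:** Take $n_j,z_j,\rho_j$ from the optimum clustering. Write $c_j=z_j+\rho_ju_j$, so that $\|u_j\|\le1$. Let $q_j$ be $\|u_j\|^2$ rounded down to a multiple of $r^{-4}$. Expanding $\ell_j(x)$ gives, for every vector $u$,

$$|g_j(x,u)-\ell_j(x)|\le\big(r^{-4}+|\langle a_j(x),u-u_j\rangle|\big)W_j(x). \tag{3}$$

*Choice of the records.* For $x\in S_i^*$, call $j$ *close to $x$* if

$$\ell_j(x)-\ell_i(x)\le1042\,\lambda W_j(x).$$

Start with empty lists. Suppose some $x\in S_i^*$ has seven close indices $j$ for which $a_j(x)$ is at distance more than $1/r$ from the span of the current list of $j$. Let $Z$ consist of these seven indices. Let $\tau$ be $\ell_i(x)$ rounded down to a multiple of $r^{-3}W_i(x)$, and add the record $(x,i,Z,\tau)$. By Lemma 2, $\tau$ lies in the allowed range.

Repeat as long as possible. Each record increases the dimensions of seven spans, so the process stops. At the end,

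$$\text{each }x\text{ has at most six close indices }j\text{ with }\operatorname{dist}(a_j(x),V_j)>1/r. \tag{4}$$

*Choice of the coordinates.* The coordinates of $u_j$ in the basis $(e_{js})$ lie in $[-2,2]$. Round them down to the precisions prescribed in (b), obtaining $\bar u_j$. Then $\|\bar u_j-u_j\|\le d\,r^{-3}$, and (3) gives

$$|g_j(x,\bar u_j)-\ell_j(x)|\le\lambda W_j(x)\qquad\text{for all }x,j. \tag{5}$$

For a record $(x,i,Z,\tau)$ and $j\in Z$, combine (5), closeness, and $W_i(x)\le520W_j(x)$:

$$|g_j(x,\bar u_j)-\tau|\le1043\,\lambda W_j(x)+r^{-3}W_i(x)\le1400\,\lambda W_j(x).$$

Thus (2) holds, and we have a sketch.

*Admissibility.* Let $x\in S_i^*$. Since $\ell_i(x)\le\ell_l(x)$ for all $l$, inequality (5) gives $i\in J(x)$. If $j\in J(x)$, then the definition of $J(x)$ with $l=i$, together with (5), gives

$$\ell_j(x)-\ell_i(x)\le2\lambda\big(W_i(x)+W_j(x)\big)\le1042\,\lambda W_j(x).$$

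Every contender is therefore close to $x$, and (4) gives $|A(x)|\le6$.

*Choice of the labels.* Choose $y_j$ so that $u_j(y_j)$ is $u_j$ with all its coordinates rounded down to multiples of $r^{-4}$. Then $\|u_j(y_j)-u_j\|\le d\,r^{-4}$. By (3), the score of an active contender $j$ differs from $\ell_j(x)$ by at most $2d\,r^{-4}W_j(x)$.

Now let $j$ be a contender that is not active. The component of $\bar u_j-u_j$ in $V_j$ has norm at most $d\,r^{-4}$, and its component in $V_j^\perp$ has norm at most $d\,r^{-3}$. The corresponding components of $a_j(x)$ have norms at most $1$ and $1/r$. Hence

$$|\langle a_j(x),\bar u_j-u_j\rangle|\le2d\,r^{-4}.$$

In both cases, the score differs from $\ell_j(x)$ by at most

$$3d\,r^{-4}W_j(x)<\frac{W_j(x)}{520\,n}.$$

By Lemma 2, the index $i$ has a strictly smaller score than every other contender. So $x\in T_i(y)$. $\square$

Lemmas 3 and 4 give the following description of the search space.

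**Theorem 1** *In time $O(r^{3dk}n^{5k}(nb)^{O(1)})$ one can list $O(r^{3dk}n^{5k}\log^kn)$ admissible sketches. Each defines a family of partitions indexed by $Y^k$, in which the assignment of any point depends on at most six of the $k$ labels. One of these families contains an optimum $k$-clustering whose sizes are those specified by its sketch.* $\square$

## 3 Exact algorithms by hyperclique detection

Each family in Theorem 1 has $r^{dk}$ labelings. Trying them all would cost at least $r^{4dk}$, which is of order $n^{dk}$. The gain comes from searching a family without visiting all its labelings. We use the unweighted case of [19, Theorem C.1]; see also [3, 9].

**Theorem 2 ([19])** *For all constants $K>h\ge2$ there is a constant $\eta>0$ such that a $K$-hyperclique in an $h$-uniform hypergraph on $N$ vertices can be detected deterministically in time $O(N^{K-\eta})$.* $\square$

From now on, $\eta\in(0,1]$ denotes such a constant for $K=25$ and $h=24$. Our weights may have many bits, so we include the reduction from weighted minimization, following [1, 2].

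**Lemma 5** *Let $Y_1,\dots,Y_{25}$ be sets of size $N\ge2$. For each 12-element set $I\subseteq\{1,\dots,25\}$, let $f_I$ be a table on $\prod_{i\in I}Y_i$ with integer entries in $[0,2^\beta)$. A tuple $y$ minimizing $\sum_If_I(y_I)$ can be found*

1. *deterministically, in time $N^{25-\eta}\,2^{O(\sqrt\beta)}(\log N)^{O(1)}$;*
2. *by a Las Vegas algorithm, in expected time $N^{25-\eta}\,2^{O(\sqrt{\log N})}\beta^{O(1)}$.*

**Proof:** Let $H=\binom{25}{12}$. We first solve the *exact problem*: given a target $T$, find $y$ with $\sum_If_I(y_I)=T$, or report that there is none.

Put $s=\lceil\sqrt\beta\rceil$ and $B=2^s$. Write each entry in base $B$, with digits $f_{I,0},\dots,f_{I,s-1}$. The column sums $\sum_If_{I,t}(y_I)$ lie in $[0,HB)$. Enumerate the integer vectors $(T_0,\dots,T_{s-1})$ in this range with $\sum_tT_tB^t=T$. Each $T_t$ is determined modulo $B$ by its predecessors, so there are at most $H^s$ such vectors.

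The column sums equal a given vector exactly when

$$\sum_t\Big(\sum_If_{I,t}(y_I)-T_t\Big)^2=0.$$

After expansion, each term on the left involves at most 24 coordinates of $y$. We may thus write the left side as $\sum_{i=1}^{25}h_i(y)$, where $h_i$ does not depend on $y_i$ and takes integer values of magnitude $O(sB^2)$.

Enumerate the $(sB^2)^{O(1)}$ choices of 25 such values with sum zero. For each choice, form a hypergraph on the disjoint union of the $Y_i$. A 24-tuple with one vertex in every part except $Y_i$ is an edge if $h_i$ takes the chosen value on it. The 25-hypercliques are exactly the tuples $y$ realizing all the chosen values. The hypergraph is built in time $N^{24}(\beta\log N)^{O(1)}$. Theorem 2 detects a hyperclique, and $O(\log N)$ further calls, halving the parts, find one. This solves the exact problem within the first bound.

For the second bound, observe that at most $O(N^{25}\beta)$ primes divide a nonzero number of the form $\sum_If_I(y_I)-T$. Choose a uniformly random prime $\pi\le(N\beta)^{O(1)}$, from a range containing at least twice that many primes. Reduce all entries modulo $\pi$, and solve the exact problem for each target

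$$(T\bmod\pi)+i\pi,\qquad 0\le i<H.$$

If no tuple is found, the original problem has no solution. Otherwise, check a returned tuple against the original equation, and restart if it fails. Each attempt finishes with probability at least $1/2$. The reduced entries have $O(\log N+\log\beta)$ bits, which gives the second bound.

Finally, let $\mu_t=\min_y\sum_I\lfloor f_I(y_I)/2^t\rfloor$. Then

$$\mu_\beta=0,\qquad 2\mu_{t+1}\le\mu_t\le2\mu_{t+1}+H.$$

So $\mu_t$ is obtained from $\mu_{t+1}$ by solving $H+1$ exact problems. After $\beta$ rounds we have $\mu_0$ and a minimizer. $\square$

It remains to express the clustering error in this form. Put

$$M=1+\sum_{\{x,x'\}\subseteq S}\|x-x'\|^2.$$

For an admissible sketch with sizes $n_1,\dots,n_k$, define

$$F(y)=\sum_{j=1}^k\frac1{n_j}\sum_{\{x,x'\}\subseteq T_j(y)}\|x-x'\|^2+M\sum_{j=1}^k\big(|T_j(y)|-n_j\big)^2. \tag{6}$$

If $|T_j(y)|=n_j$ for all $j$, then the parts are nonempty, and by (1) the value $F(y)$ is their total error, which is less than $M$. Otherwise $F(y)\ge M$.

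The function $F$ is a polynomial of degree two in the indicators of the events $x\in T_j(y)$. Each indicator depends on at most six labels. Hence **every term of $F$ depends on at most twelve labels**.

**An exact algorithm for $k\ge25$:**

1. List the admissible sketches, and put $\kappa=\lfloor k/25\rfloor$.

2. For every admissible sketch and every choice of the last $k-25\kappa$ labels, do the following:

   Divide the other labels into 25 blocks of $\kappa$ labels each.

   Assign each term of $F$ to a set of twelve blocks containing its remaining variables, and tabulate the sum for each such set.

   Multiply the tables by $\prod_jn_j$, add a constant to each to make it nonnegative, and find a minimizing labeling by Lemma 5.

3. Among the labelings found, output the partition whose value in (6) is smallest.

For fewer clusters, the standard linearization is enough (compare [15]).

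**Lemma 6** *An optimum $k$-clustering can be found deterministically in time $O(n^{(d+1)(k-1)}(nb)^{O(1)})$.*

**Proof:** Call an assignment of some of the points *separable* if there are affine functions $h_1,\dots,h_k$, with $h_k=0$, such that at each assigned point the function of its own cluster is strictly smallest. By Lemma 1, the optimum clustering is separable, with $h_j=\ell_j-\ell_k$.

The functions have $(d+1)(k-1)$ coefficients in total. For a fixed set of points, distinct separable assignments occupy disjoint unions of full-dimensional cells in the arrangement of the $O(n)$ hyperplanes $h_i(x)=h_j(x)$. There are thus $O(n^{(d+1)(k-1)})$ of them. Add the points one at a time, keeping the separable extensions, which are recognized by linear programming. Return the best final assignment with $k$ nonempty clusters. $\square$

We can now prove the main theorem.

**Theorem 3** *Let $\eta\in(0,1]$ be the constant of Theorem 2 for $K=25$ and $h=24$. For all fixed $d$ and $k$, an optimum $k$-clustering for $\mathrm{Var}^1$ of $n$ points with $b$-bit rational coordinates can be found by a Las Vegas algorithm in expected time*

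$$O\big(n^{(1-\eta/200)dk+5k}\,(nb)^{O(1)}\big).$$

*If the coordinates are integers bounded in absolute value by a fixed power of $n$, the same bound holds deterministically.*

**Proof:** If $k<25$, use Lemma 6. Its exponent satisfies

$$(d+1)(k-1)\le(1-1/24)dk+k.$$

Let $k\ge25$. Every value of (6) is either the error of a $k$-clustering or at least $M$, and $M$ exceeds the optimum error. By Theorem 1, the optimum error occurs as one of these values. The algorithm therefore returns an optimum clustering.

Each block has $N=r^{d\kappa}$ values. The tables are built in time $O(N^{12}(nb)^{O(1)})$, and their entries have $O(nb)$ bits. Since $d$ and $k$ are fixed, $2^{O(\sqrt{\log N})}=n^{o(1)}$. By Theorem 1 and Lemma 5(2), the expected running time is

$$O\big(r^{3dk}n^{5k}\cdot r^{d(k-25\kappa)}\cdot r^{d\kappa(25-\eta)}\cdot(nb)^{O(1)}\big)=O\big(r^{4dk-\eta d\kappa}\,n^{5k}(nb)^{O(1)}\big).$$

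Substituting $r=O(n^{1/4})$ and $\kappa\ge k/50$ gives the stated bound.

For polynomially bounded integer coordinates, the table entries have $\beta=O(\log n)$ bits. Then $2^{O(\sqrt\beta)}=n^{o(1)}$, and we use Lemma 5(1) instead. No other step is randomized. $\square$

**Corollary 1** *There are absolute constants $\epsilon>0$ and $d_0$ such that, for every fixed $d\ge d_0$ and every fixed $k$, the $k$-means problem on $n$ points with $b$-bit rational coordinates can be solved exactly in expected time $O(n^{(1-\epsilon)dk}\,b^{O(1)})$. For polynomially bounded integer coordinates, the algorithm is deterministic.*

**Proof:** Let $C$ be the absolute exponent of $nb$ in Theorem 3. Take $\epsilon=\eta/400$ and $d_0=\lceil(5+C)/\epsilon\rceil$. Then $5k+C\le\epsilon dk$ for all $d\ge d_0$ and $k\ge1$. $\square$

## 4 Concluding remarks

For rational input in sufficiently large dimension, the exponent $dk$ of exact $k$-means can be reduced by an absolute constant factor. The geometric part of the argument, Theorem 1, is independent of the hyperclique algorithms. Any improvement in $\eta$ carries over directly to Theorem 3. We have not optimized the constants, and the algorithm is not intended for practical use.

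The additive term $5k$ prevents a gain in small dimensions, including the three-dimensional color quantization problem that motivated [11]. Part of this term comes from guessing the cluster sizes, which removes the variable denominators in (1). It would be useful to handle these denominators without enumeration.

We have also not improved the bound $O(n^{(d+2)k+1})$ of [11] for the all-pairs sum of squared errors. That objective is already quadratic in the assignment indicators, but the proof of the margin in Lemma 1 does not carry over to it. Whether it admits a description like Theorem 1 remains to be seen.

## References

[1] A. Abboud, K. Bringmann, H. Dell and J. Nederlof: More consequences of falsifying SETH and the orthogonal vectors conjecture. *Proceedings of STOC*, 2018.

[2] A. Abboud, K. Lewi and R. Williams: Losing weight by gaining edges. *Proceedings of ESA*, 2014.

[3] J. Alman, B. Li, N. Pant, K. Pratt and R. Williams: Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.

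[4] J. Alman and V. Vassilevska Williams: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[5] D. Aloise, A. Deshpande, P. Hansen and P. Popat: NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, Vol.75 (2009).

[6] T. Bai, F. Fomin and X. Xu: Exact Euclidean k-means: faster in the plane, hard beyond it. arXiv:2612.26377, 2026.

[7] T. M. Chan, R. Itakura, Z. Ma and Y. Yu: The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813, 2026.

[8] V. Cohen-Addad, Karthik C. S., D. Saulpic and C. Schwiegelshohn: Near-optimal bounds for parameterized Euclidean k-means. arXiv:2603.28268, 2026.

[9] N. Fischer: The hyperclique hypothesis is false. arXiv:2611.03880, 2026.

[10] J. A. Hartigan: *Clustering Algorithms*. Wiley, 1975.

[11] M. Inaba, N. Katoh and H. Imai: Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *Proceedings of the 10th Annual Symposium on Computational Geometry*, 1994, pp.332–339.

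[12] A. Lincoln, V. Vassilevska Williams and R. Williams: Tight hardness for shortest cycles and paths in sparse graphs. *Proceedings of SODA*, 2018.

[13] M. Mahajan, P. Nimbhorkar and K. Varadarajan: The planar k-means problem is NP-hard. *Theoretical Computer Science*, Vol.442 (2012), pp.13–21.

[14] J. Matoušek: On approximate geometric k-clustering. *Discrete & Computational Geometry*, Vol.24 (2000).

[15] S. Onn and L. J. Schulman: The vector partition problem for convex objective functions. *Mathematics of Operations Research*, Vol.26 (2001).

[16] J. Tan: Subexponential algorithms for continuous Euclidean k-means in subpolylogarithmic dimension. arXiv:2611.25305, 2026.

[17] M. Telgarsky and A. Vattani: Hartigan's method: k-means clustering without Voronoi. *Proceedings of AISTATS*, 2010.

[18] R. Williams: A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, Vol.348 (2005).

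[19] Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.

[20] The blessing of low dimensionality for (k, z)-clustering. arXiv:2612.27002, 2026.
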